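# Sharp Sample Complexity Bounds for Wasserstein Procrustes Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein Procrustes aligns two unpaired samples in $\mathbb R^d$ by optimizing over an orthogonal matrix and a matching. Existing theory controls the matching cost, which converges at rate $n^{-2/d}$ and needs exponentially many samples. It leaves open whether the learned alignment suffers from the same curse of dimensionality. We settle this question for Gaussian data. The sample complexity of the estimator is $d^2$ up to logarithms. Under an eigenvalue gap, its error is $O(n^{-1/2})$ and its excess risk is $O(1/n)$ in every dimension. The analysis uses uniform localized convergence for gradients of the primal function, together with an exponential inequality for rotational derivatives of convex functions. We also treat alternating minimization and inner-product Gromov–Wasserstein alignment. For smooth non-Gaussian densities, we improve the error from $n^{-1/d}$ to $n^{-1/2}$ for $d=3$ and to $n^{-2/d}$ for $d\ge5$.

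## 1 Introduction

Many learning tasks, including word translation without a dictionary and point cloud registration, require aligning two data sets whose correspondence is unknown. A standard method is Wasserstein Procrustes [Cohen and Guibas, 1999; Grave et al., 2019; Alvarez-Melis et al., 2019]. It selects the orthogonal matrix that minimizes the optimal matching cost between the samples.

The basic statistical question is how well this matrix aligns the two populations. The usual argument compares empirical and population costs. For $d\ge5$ they differ by order $n^{-2/d}$, which at best gives an alignment error of order $n^{-1/d}$. Such a bound says nothing about word embeddings, where $d$ is in the hundreds. To our knowledge, no earlier guarantee for this estimator on independent continuous samples avoids an exponent of order $1/d$.

We start from an idea of Zhu et al. [2024] for minimax problems. They eliminate the inner variable, bound the gradient of the resulting primal function by a quantity that shrinks near the optimum, and absorb that quantity using curvature. Their argument needs a strongly concave inner problem. Ours is a linear program, and its solution is far from the population solution unless $n$ is exponential in $d$. We show that the same program can be carried out using convexity in the data.

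The results are as follows.

- We prove a uniform localized bound of order $n^{-1/2}$ for the rotational components of the gradient of the matching cost. We also show that, for Gaussian data, the expected objective is minimized at the correct alignment for every $n\ge2$, with explicit curvature.
- For Gaussian data with bounded condition number, $\tilde\Theta(d^2)$ samples are necessary and sufficient for Wasserstein Procrustes to reach a small constant relative error. With an eigenvalue gap, it attains the optimal rate $n^{-1/2}$ in every dimension.
- We extend the analysis to alternating minimization, inner-product Gromov–Wasserstein (GW) alignment and smooth non-Gaussian densities.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the general bounds, Section 5 applies them, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Work

**Unsupervised alignment.** Grave et al. [2019] optimize the Procrustes objective on minibatches, and Alvarez-Melis and Jaakkola [2018] use a GW objective. Delon et al. [2022] study the population GW problem for Gaussians. Even et al. [2024] prove recovery guarantees when one sample is a noisy, permuted and rotated copy of the other. Our samples are independent, so there is no planted matching to recover.

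**Empirical optimal transport.** The rate $n^{-2/d}$ for the quadratic cost is established by Chizat et al. [2020] and Manole and Niles-Weed [2024]; see also Fournier and Guillin [2015] and the minimax results of Kato and Wang [2026]. Zhang et al. [2024] obtain analogous rates for the GW cost, and parametric rates after entropic regularization. Rioux et al. [2026] treat discrete GW problems. The bias of the empirical cost can move its minimizer [Bellemare et al., 2017], even when fitting a Gaussian covariance [Feizi et al., 2020].

**Uniform convergence.** Xu and Zeevi [2020] developed uniform localized convergence, and Zhu et al. [2024] applied it to gradients of primal functions. We take the peeling and absorption steps from these works. The two ingredients that replace strong concavity are Lemmas 5 and 7 below.

## 3 Preliminaries

Let $d,n\ge2$. We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ in $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Unless stated otherwise, $c,C$ are positive absolute constants that may change between occurrences.

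**Definition 1 (Primal functions).** For $Q\in O(d)$, let
$$
\Phi_S(Q)=\min_\sigma\frac1n\sum_{i}\|QX_i-Y_{\sigma(i)}\|^2,\qquad \Phi(Q)=W_2^2(Q\mu,\nu),
$$
where $\sigma$ ranges over permutations and $Q\mu$ is the law of $QX_1$. Let $\Phi^*$ be the minimum of $\Phi$ and $\mathcal Q^*$ its set of minimizers. The alignment error and the optimization error are
$$
r(Q)=\min_{Q^*\in\mathcal Q^*}\|Q-Q^*\|,\qquad \tau(Q)=\Phi_S(Q)-\min\Phi_S .
$$

**Definition 2 (Empirical gradient).** If $\sigma$ is optimal at $Q$, put $P=\frac1n\sum_iQX_iY_{\sigma(i)}^\top$ and $\nabla\Phi_S(Q)=P-P^\top$.

This is the gradient on $O(d)$ of the cost of $\sigma$. Our statements hold for every choice of optimal $\sigma$.

**Assumption 1 (Gaussian marginals).** $\mu=N(0,\Sigma_1)$ and $\nu=N(0,\Sigma_2)$, and all eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[1/\kappa,1]$.

**Assumption 2 (Eigenvalue gap).** Consecutive eigenvalues of each covariance matrix differ by at least $\gamma>0$.

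**Remark 1.** The two populations need not be rotations of each other. Assumption 2 makes the optimal alignment unique up to the signs of the principal axes. We use it only for fast rates.

Under Assumption 1, write $X_i=\Sigma_1^{1/2}\xi_i$ and $Y_j=\Sigma_2^{1/2}\eta_j$ with standard Gaussian $\xi_i,\eta_j$. For $A\in\mathbb R^{d\times d}$, define
$$
M_\sigma=\frac1n\sum_i\xi_i\eta_{\sigma(i)}^\top,\qquad G_S(A)=\max_\sigma\langle A,M_\sigma\rangle,\qquad G(A)=\mathbb E\,G_S(A).
$$
Put $A_Q=\Sigma_1^{1/2}Q^\top\Sigma_2^{1/2}$. Expanding the square, and using the Gaussian transport formula [Olkin and Pukelsheim, 1982], gives
$$
\Phi_S(Q)=\frac1n\sum_i(\|X_i\|^2+\|Y_i\|^2)-2G_S(A_Q),\qquad
\Phi(Q)=\operatorname{tr}(\Sigma_1+\Sigma_2)-2\|A_Q\|_*. \tag{1}
$$
For $\delta\in(0,1/2)$, we use the abbreviations
$$
L=\min\{d,\sqrt{2d\log n}\},\qquad \varepsilon_n=\sqrt{\frac{d^2\log n+\log(1/\delta)}n}.
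$$
Every statement involving $\delta$ assumes $n\ge C(d^2+\log(1/\delta))$.

## 4 Uniform Localized Convergence and Alignment Bounds

Fix an anchor $A^\circ$ with $\|A^\circ\|_{\rm op}\le1$. Let $\rho(A)$ be the least $\rho\ge0$ for which some $U,V\in O(d)$ satisfy
$$
\|U-I\|\le\rho,\qquad\|V-I\|\le\rho,\qquad\|U^\top AV-A^\circ\|\le\rho^2 .
$$

**Theorem 1.** *With probability at least $1-\delta$, the following hold for all $A$ with $\|A\|_{\rm op}\le1$ and all $M=M_\sigma$ attaining $G_S(A)$:*
$$
|G_S(A)-G(A)|\le C\sqrt d\,\varepsilon_n, \tag{2}
$$
$$
\|MA^\top-AM^\top\|+\|A^\top M-M^\top A\|\le C\sqrt{\frac{d^2\log(2+\sqrt n\,\rho(A))+\log(1/\delta)}n}. \tag{3}
$$

**Remark 2.** The matrix $M$ is a subgradient of $G_S$. The left side of (3) measures its components along left and right rotations of $A$, which vanish for the population objective. These components converge at the parametric rate even when $M$ is far from its population value. Localization removes the factor $\log n$ near the anchor.

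The next result plays the role of the Polyak–Łojasiewicz condition.

**Theorem 2.** *Under Assumption 1, there is $Q^*\in\mathcal Q^*$ such that for every $n\ge2$ and every $Q$,*
$$
\mathbb E\,\Phi_S(Q)-\mathbb E\,\Phi_S(Q^*)\ge\frac{\Phi(Q)-\Phi^*}{\pi^2\kappa L}.
$$

**Remark 3.** The bias itself is large. By (1) and Lemma 7, $\mathbb E\Phi_S(Q)-\Phi(Q)\ge d/\kappa$ whenever $\log n\le d/(8\kappa^2)$. Any analysis based on $|\Phi_S-\Phi|$ therefore needs exponentially many samples. Theorem 2 shows that this bias creates no false minimizers. It also applies to the expected objective on fresh minibatches of any size $n\ge2$.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, the following hold for all $Q\in O(d)$.*

*(a) $\Phi(Q)-\Phi^*\le C\kappa L\,(\tau(Q)+\sqrt d\,\varepsilon_n)$.*

*(b) If Assumption 2 holds and $\tau(Q)+\sqrt d\,\varepsilon_n\le c\gamma^2/(\kappa^2L)$, then*
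$$
r(Q)\le\frac{C\kappa^{3/2}L}{\gamma^2}\left(\|\nabla\Phi_S(Q)\|+\sqrt{\frac{d^2\log(d\kappa/\gamma)+\log(1/\delta)}n}\right),
$$
*and $\Phi(Q)-\Phi^*\le2r(Q)^2$.*

**Remark 4.** As in Theorem 3 of Zhu et al. [2024], the bound is an empirical gradient plus a statistical error, and it does not depend on how $Q$ was computed.

## 5 Application

### 5.1 Empirical Procrustes Minimizer

Let $\hat Q$ be any minimizer of $\Phi_S$.

**Theorem 4.** *Under Assumption 1 and $n\ge Cd^2$, with probability at least $1-e^{-d^2}$,*
$$
\frac{\Phi(\hat Q)-\Phi^*}{d}\le\frac{C\kappa\,d\log n}{\sqrt n}.
$$
*If also Assumption 2 holds and $\sqrt d\,\varepsilon_n\le c\gamma^2/(\kappa^2L)$, then with probability at least $1-\delta$,*
$$
\Phi(\hat Q)-\Phi^*\le2r(\hat Q)^2\le\frac{C\kappa^3L^2}{\gamma^4}\cdot\frac{d^2\log(d\kappa/\gamma)+\log(1/\delta)}n. \tag{4}
$$

**Theorem 5.** *For every sufficiently large even $d$, there is $\Sigma_1=\Sigma_2$ satisfying Assumption 1 with $\kappa=2$ and the following property. If $n\ge d$ and $n\log n\le cd^2$, then with probability at least $1-2e^{-cd^2}$ every minimizer satisfies $\Phi(\hat Q)-\Phi^*\ge cd$.*

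**Remark 5.** The natural scale of the cost is $d$. Theorems 4 and 5 thus place the sample complexity, for a small constant relative error and bounded $\kappa$, between $d^2/\log d$ and $d^2\log^2d$. The condition for (4) is also polynomial: for $\delta\ge e^{-d^2}$, it holds when $n/\log^2n\ge C(\kappa d/\gamma)^4$.

**Remark 6.** Since $L\le d$, (4) gives $r(\hat Q)=O_P(n^{-1/2})$ for every fixed $d$. This order is minimax optimal by the two-point method. Rotating $\Sigma_2$ through a small angle $\theta$ moves $\mathcal Q^*$ by order $\theta$, while the Kullback–Leibler divergence between the samples is $O(n\theta^2)$.

### 5.2 Alternating Minimization

Starting from $Q_0$, this algorithm takes an optimal matching $\sigma_t$ for $Q_t$, and then lets $Q_{t+1}$ minimize the cost of $\sigma_t$.

**Theorem 6.** *Let Assumptions 1 and 2 hold and let $r(Q_0)^2+\sqrt d\,\varepsilon_n\le c\gamma^2/(\kappa^2L)$. With probability at least $1-\delta$, the iterate among $Q_0,\dots,Q_{n-1}$ with the smallest empirical gradient norm satisfies (4).*

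### 5.3 Inner-Product Gromov–Wasserstein Alignment

Let $\hat\sigma$ minimize $\sum_{i,j}(X_i^\top X_j-Y_{\sigma(i)}^\top Y_{\sigma(j)})^2$, and let $\hat Q_{\rm GW}\in O(d)$ minimize $\sum_i\|QX_i-Y_{\hat\sigma(i)}\|^2$.

**Theorem 7.** *For fixed $d$, under Assumptions 1 and 2, $r(\hat Q_{\rm GW})=O_P(\sqrt{\log n/n})$.*

**Remark 7.** This result is asymptotic. We do not claim a polynomial sample complexity for the GW estimator.

### 5.4 Non-Gaussian Marginals

**Assumption 3 (Smooth isometric marginals).** $\mu$ has a density $p$ that is smooth and positive on its support $\mathcal X$, a convex body with smooth boundary. The set $\{Q\in O(d):Q\mu=\nu\}$ is nonempty and finite.

**Theorem 8.** *Fix $d$ and let Assumption 3 hold. Put $r_n=n^{-1/2}+\mathbb E\,W_2^2(\mu_n,\mu)$, where $\mu_n$ is the empirical measure of the $X_i$. Then $r(\hat Q)=O_P(r_n)$.*

**Remark 8.** By Fournier and Guillin [2015], $r_n$ is $O(n^{-1/2})$ for $d\le3$, $O(n^{-1/2}\log n)$ for $d=4$, and $O(n^{-2/d})$ for $d\ge5$. The theorem covers isotropic laws, whose covariance carries no information about the alignment.

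| Analysis | Estimator | Data | Alignment error, fixed $d\ge5$ |
|---|---|---|---|
| Convergence of the cost | Procrustes | Gaussian or smooth | $n^{-1/d}$ |
| Theorem 4 | Procrustes | Gaussian | $n^{-1/2}$ |
| Theorem 6 | Alternating, warm start | Gaussian | $n^{-1/2}$ |
| Theorem 7 | Inner-product GW | Gaussian | $\sqrt{\log n/n}$ |
| Theorem 8 | Procrustes | Smooth, isometric | $n^{-2/d}$ |

*Table 1: Comparison of the upper bounds.*

## 6 Conclusion

For Gaussian data, Wasserstein Procrustes learns the alignment from $\tilde\Theta(d^2)$ samples and converges at the parametric rate, although its objective value is inaccurate until $n$ is exponential in $d$. These are statements about the matching estimator, which does not use the Gaussian form of the data. An estimator that knows this form can simply align sample covariances. We have not optimized the dependence of (4) on $d$, $\kappa$ and $\gamma$. Whether the rate $n^{-1/2}$ holds for general smooth densities when $d\ge5$ remains open.

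## A Additional definitions and lemmata

Let $s(A)$ be the vector of singular values of $A$ in decreasing order. We write $w^\downarrow$ for the decreasing rearrangement of $w$, $D_w$ for $\operatorname{diag}(w)$, and $\circ$ for the entrywise product. For decreasing vectors, $s\prec_w s'$ means that $\sum_{j\le k}s_j\le\sum_{j\le k}s_j'$ for all $k$. A sign matrix is a diagonal matrix with entries $\pm1$.

**Lemma 1 (Concentration).** *Let $\xi$ be a standard Gaussian vector.*

1. *If $f$ is $\ell$-Lipschitz, then $\mathbb P(|f(\xi)-\mathbb Ef|>u)\le2e^{-u^2/(2\ell^2)}$. An $n\times d$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt d+u$ with probability at most $e^{-u^2/2}$ [see Vershynin, 2018].*
2. *For smooth Lipschitz $f$, $\mathbb E|f(\xi)-\mathbb Ef|\le\sqrt{\pi/2}\;\mathbb E\|\nabla f(\xi)\|$ [Pisier, 1986].*
3. *If $R$ is uniform on either component of $O(d)$, $d\ge3$, and $f$ is $1$-Lipschitz, then $\mathbb P(|f(R)-\mathbb Ef|>u)\le2e^{-cdu^2}$ [Meckes, 2019].*

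**Lemma 2 (Dudley's bound [Vershynin, 2018]).** *Let $(Z_t)$ be a separable process indexed by a subset of a ball of radius $R$ in $\mathbb R^m$, with $\|Z_t-Z_{t'}\|_{\psi_2}\le\ell\|t-t'\|$. With probability at least $1-2e^{-u}$, $\sup_{t,t'}|Z_t-Z_{t'}|\le C\ell R(\sqrt m+\sqrt u)$.*

**Lemma 3 (Matrix inequalities).**

1. *$s(AB)\prec_w s(A)\circ s(B)$, and $\sum_{j\le k}A_{jj}\le\sum_{j\le k}s_j(A)$ [Horn and Johnson, 1991].*
2. *Let $H,H'$ be symmetric, and let the $k$-th eigenvalue of $H$ be at distance at least $g$ from its other eigenvalues. Then their $k$-th unit eigenvectors, suitably signed, differ by at most $2^{3/2}\|H-H'\|_{\rm op}/g$ [Yu et al., 2015].*

**Lemma 4 (Poincaré lemma with Dirichlet data [Csató et al., 2012, Chapter 8]).** *On a convex body with smooth boundary, every smooth divergence-free field $w$ tangent to the boundary has the form $w_b=\sum_a\partial_aB_{ab}$, where $B$ is a $C^2$ antisymmetric matrix field vanishing on the boundary.*

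## B Some basic lemmata in matching problems

Let $\mathcal E$ be the event that $\frac1n\sum\xi_i\xi_i^\top$ and $\frac1n\sum\eta_j\eta_j^\top$ both have operator norm at most $9$. For $n\ge d$, Lemma 1 gives $\mathbb P(\mathcal E^c)\le2e^{-n/2}$. On $\mathcal E$, for all $\sigma,A,A'$,
$$
\|M_\sigma\|_{\rm op}\le9,\qquad|G_S(A)-G_S(A')|\le9\sqrt d\,\|A-A'\|. \tag{5}
$$

We smooth the maximum by
$$
f_A(\xi)=\beta^{-1}\log\sum_\sigma\exp\Big(\beta\sum_i\xi_i^\top A\eta_{\sigma(i)}\Big).
$$
For fixed $\eta$, this function is smooth, convex and symmetric in $\xi_1,\dots,\xi_n$, and $|f_A-nG_S(A)|\le\beta^{-1}\log n!$. Its gradient in $\xi_i$ is $A\bar\eta_i$, where $\bar\eta_i$ is the average of $\eta_{\sigma(i)}$ under the corresponding Gibbs weights.

The next proof uses the Gaussian change of variables familiar from Ramer [1974] and Üstünel and Zakai [2000]. The point is that convexity and antisymmetry control the Jacobian without any upper bound on the Hessian.

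**Lemma 5.** *If $f:\mathbb R^m\to\mathbb R$ is convex and $C^2$, $J$ is antisymmetric and $\xi$ is standard Gaussian, then*
$$
\mathbb E\exp\Big(\xi^\top J\nabla f(\xi)-\tfrac12\|J\nabla f(\xi)\|^2\Big)\le1 .
$$

*Proof.* Let $T(x)=x-J\nabla f(x)$. Suppose $T(x)=T(x')$, and put $w=\nabla f(x)-\nabla f(x')$. Then $x-x'=Jw$, so $w^\top(x-x')=0$. Also $w=\bar H(x-x')$, where $\bar H\succeq0$ is the average Hessian on the segment. Hence $w=0$ and $x=x'$, so $T$ is injective.

With $H=\nabla^2f$, we have $\det\nabla T=\det(I-H^{1/2}JH^{1/2})\ge1$, because $H^{1/2}JH^{1/2}$ is antisymmetric. If $\phi$ is the Gaussian density, it follows that $\int\phi(T(x))\,dx\le\int\phi(T(x))\det\nabla T(x)\,dx\le1$. The first integral is the stated expectation. ∎

**Lemma 6.** *Fix $A$ with $\|A\|_{\rm op}\le1$ and $U\in SO(d)\setminus\{I\}$. Then*
$$
\mathbb P\big(|G_S(UA)-G_S(A)|>u,\ \mathcal E\big)\le2\exp(-cnu^2/\|U-I\|^2).
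$$
*The same holds with $AU$ in place of $UA$.*

*Proof.* Write $U=e^K$ with $K$ antisymmetric and $\|K\|\le\frac\pi2\|U-I\|$. Condition on an $\eta$ satisfying the bound in $\mathcal E$. Put $A_t=e^{tK}A$ and $f_t=f_{A_t}$. Then
$$
\partial_tf_t=\sum_i\xi_i^\top K\nabla_if_t,\qquad
\sum_i\|K\nabla_if_t\|^2\le\sum_j\|KA_t\eta_j\|^2\le9n\|K\|^2,
$$
where the first inequality is Jensen's. Lemma 5 with $J=\lambda\operatorname{diag}(K,\dots,K)$ gives $\mathbb E_\xi e^{\lambda\partial_tf_t}\le e^{9n\lambda^2\|K\|^2/2}$ for all real $\lambda$. By Jensen's inequality over $t\in[0,1]$, the same bound holds for $f_1-f_0$. Let $\beta\to\infty$ and apply Chernoff's bound. For $AU$, exchange the two samples. ∎

By orthogonal invariance, $G(A)=N(s(A))$, where $N(s)=G(D_s)$ is convex and symmetric.

**Lemma 7.** *We have $G(A)\le\min\{\|A\|_*,\sqrt{2\log n}\,\|A\|\}$. At every positive $s$, the function $N$ is differentiable and*
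$$
\frac{s_k}{\pi^2N(s)}\le\partial_kN(s)\le1. \tag{6}
$$
*If $s\prec_ws'$ are positive decreasing vectors and $s_1\le1$, then*
$$
N(s')-N(s)\ge\frac{s_d}{\pi^2L}\sum_k(s_k'-s_k). \tag{7}
$$

*Proof.* For $A=D_s$ with $s$ positive, the optimal permutation $\hat\sigma$ is almost surely unique. By dominated convergence, $N$ is differentiable with $m_k:=\partial_kN(s)=\mathbb E(M_{\hat\sigma})_{kk}$. Cauchy–Schwarz gives $m_k\le1$, and hence $G(A)\le\|A\|_*$ for all $A$. Also
$$
G(A)\le\mathbb E\max_j\xi_1^\top A\eta_j\le\sqrt{2\log n}\;\mathbb E\|A^\top\xi_1\|\le\sqrt{2\log n}\,\|A\|.
$$

For the lower bound in (6), let $f=f_{D_s}$ and $m_k^\beta=\mathbb E[\xi_{1k}\bar\eta_{1k}]$. By exchangeability, $m_k^\beta\to m_k$ as $\beta\to\infty$, and $\sum_ks_km_k^\beta\le N(s)$. Let $H\succeq0$ be the Hessian of $f$ in the variables $(\xi_1,\xi_2)$, and let $e$ be the coordinate vector of $\xi_{1k}$. Gaussian integration by parts gives
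$$
\mathbb E\,e^\top He=s_km_k^\beta,\qquad\mathbb E\operatorname{tr}H\le2N(s).
$$
Put $u_i=\partial f/\partial\xi_{ik}=s_k\bar\eta_{ik}$. The gradient of $u_1$ in $(\xi_1,\xi_2)$ is $He$, and $\|He\|^2\le(e^\top He)\operatorname{tr}H$. Thus $\mathbb E\|He\|\le(2s_km_k^\beta N(s))^{1/2}$.

Swapping $\xi_1$ and $\xi_2$ swaps $u_1$ and $u_2$, so they have the same conditional mean given all other variables. Applying Lemma 1(2) conditionally to each gives
$$
\mathbb E|u_1-u_2|\le2\big(\pi s_km_k^\beta N(s)\big)^{1/2}.
$$
As $\beta\to\infty$, the left side tends to $s_k\mathbb E|\eta_{\hat\sigma(1),k}-\eta_{\hat\sigma(2),k}|$. Given $\eta$, the permutation $\hat\sigma$ is uniform, so this limit is $2s_k/\sqrt\pi$. This proves (6).

For decreasing $s$, convexity and symmetry give $m_1\ge\dots\ge m_d$. Put $\Delta_k=\sum_{j\le k}(s_j'-s_j)\ge0$. Then
$$
N(s')-N(s)\ge\sum_km_k(s_k'-s_k)=\sum_{k<d}(m_k-m_{k+1})\Delta_k+m_d\Delta_d\ge m_d\Delta_d .
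$$
Since $N(s)\le L$, (7) follows from (6). ∎

Under Assumption 1 we may rotate the two samples separately. From now on, $\Sigma_1^{1/2}=D_a$ and $\Sigma_2^{1/2}=D_b$ with $a,b$ decreasing. Put $s^*=a\circ b$ and $a_{d+1}=b_{d+1}=0$. Lemma 3 gives $s(A_Q)\prec_ws^*=s(A_I)$, so $I\in\mathcal Q^*$.

**Lemma 8.** *Under Assumption 1,*
$$
\Phi(Q)-\Phi^*\ge\sum_{l<d}(a_l-a_{l+1})(b_l-b_{l+1})\sum_{k\le l<j}Q_{jk}^2. \tag{8}
$$
*If Assumption 2 also holds, then $\mathcal Q^*$ is the set of sign matrices, and $r=r(Q)$ satisfies*
$$
\frac{\gamma^2r^2}{16}\le\Phi(Q)-\Phi^*\le2r^2,\qquad
0\le\sum_{j\le k}\big(s_j^*-s_j(A_Q)\big)\le\frac{r^2}2\quad(k\le d). \tag{9}
$$
*If $D$ is a sign matrix nearest to $Q$, then $\rho(A_Q)\le4\sqrt d\,\kappa r/\gamma$ for the anchor $A_D$.*

*Proof.* Let $\Psi(Q)=\sum_ka_kb_k-\sum_{j,k}a_kb_jQ_{jk}^2$. Summation by parts gives
$$
\Psi(Q)=\sum_{l,m}(a_l-a_{l+1})(b_m-b_{m+1})\Big(\min(l,m)-\sum_{k\le l,\,j\le m}Q_{jk}^2\Big), \tag{10}
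$$
and every term is nonnegative. We have $\|A_Q\|_*=\max_{R\in O(d)}\sum_{j,k}a_kb_jQ_{jk}R_{jk}$. Taking $R=Q$ bounds this from below. The inequalities $2Q_{jk}R_{jk}\le Q_{jk}^2+R_{jk}^2$ and $\Psi(R)\ge0$ bound it from above. Together with (1), these give $\Psi(Q)\le\Phi(Q)-\Phi^*\le2\Psi(Q)$. The terms $l=m$ in (10) give (8).

Under Assumption 2, consecutive entries of $a$ and of $b$ differ by at least $\gamma/2$. The squared distance from $Q$ to the sign matrices is $r_0^2=2\sum_k(1-|Q_{kk}|)$. Each cut $l$ is crossed by the same mass of $(Q_{jk}^2)$ in both directions, so
$$
\sum_{l<d}\sum_{k\le l<j}Q_{jk}^2\ge\frac12\sum_k(1-Q_{kk}^2)\ge\frac{r_0^2}4 .
$$
Also $\Psi(Q)\le\sum_k(1-Q_{kk}^2)\le r_0^2$. This identifies $\mathcal Q^*$, shows $r=r_0$, and proves the first part of (9).

Since $A_Q=DA_{QD}$, we may assume $D=I$ for the remaining claims. The diagonal entries of $A_Q$ are $s_j^*Q_{jj}$, and $\sum_j(1-Q_{jj})=r^2/2$. Lemma 3(1) now gives the second part of (9), and therefore $\|s(A_Q)-s^*\|\le\sqrt d\,r^2/2$.

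Consecutive entries of $s^*$ differ by at least $\gamma$, because $\sqrt{(x+\gamma)(y+\gamma)}\ge\sqrt{xy}+\gamma$. The eigenvalues $\pm s_k^*$ of $\left(\begin{smallmatrix}0&A_I\\A_I^\top&0\end{smallmatrix}\right)$ are thus separated by at least $\gamma/\kappa$. Since $\|A_Q-A_I\|_{\rm op}\le r$, Lemma 3(2) gives a singular value decomposition $A_Q=UD_{s(A_Q)}V^\top$ with $\|U-I\|,\|V-I\|\le4\sqrt d\,\kappa r/\gamma$. This proves the bound on $\rho$. ∎

## C Proofs in Section 4

*Proof of Theorem 1.* All events below are intersected with $\mathcal E$.

Fix $A$. Given an $\eta$ satisfying the bound in $\mathcal E$, the function $G_S(A)$ is $3\|A\|/\sqrt n$-Lipschitz in $\xi$. Its expectation over $\xi$ is $\|A\|/\sqrt n$-Lipschitz in $\eta$. By Lemma 1, $|G_S(A)-G(A)|\le C\sqrt{du/n}$ on $\mathcal E$, except with probability $4e^{-u}$. Take a union bound over a $1/n$-net of the operator-norm unit ball, which has at most $n^{Cd^2}$ points. Both $G_S$ and $G$ are $9\sqrt d$-Lipschitz, by (5) and Lemma 7. This proves (2).

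For (3), put $t=n^{-1/2}$ and, for integers $k\ge0$,
$$
\rho_k=2^kt,\qquad e_k=\sqrt{\frac{d^2(k+1)+\log(1/\delta)}n}.
$$
Let $\mathcal N_k$ consist of the matrices $U_1A_1V_1^\top$, where:

- $U_1,V_1$ range over a $t$-net of $\{U\in O(d):\|U-I\|\le\rho_k\}$;
- $A_1$ ranges over a $t^2$-net of $\{A':\|A'-A^\circ\|\le\rho_k^2,\ \|A'\|_{\rm op}\le1\}$.

The nets can be chosen inside these sets with $\log|\mathcal N_k|\le Cd^2(k+1)$.

Fix $B\in\mathcal N_k$. Consider the process $\mathbf 1_{\mathcal E}G_S(UBV^\top)$, indexed by orthogonal $U,V$ within distance $2t$ of $I$. These matrices lie in $SO(d)$. By Lemma 6, the process has sub-Gaussian increments with constant $C/\sqrt n$. Apply Lemma 2 with $u=Cne_k^2$, and take a union bound over $B$ and $k$. With probability at least $1-\delta/3$, every such process has oscillation at most $Cte_k$.

Given $A$, let $k$ be minimal with $\rho(A)\le\rho_k$. Then $A$ is within $t^2$ of some $UBV^\top$ with $B\in\mathcal N_k$ and $\|U-I\|,\|V-I\|\le t$. For antisymmetric $K$ with $\|K\|=1$, we have $\|e^{tK}U-I\|\le2t$. Hence, by (5),
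$$
G_S(e^{tK}A)-G_S(A)\le Cte_k+18\sqrt d\,t^2\le Cte_k .
$$
Since $M$ is optimal at $A$ and $\|e^{tK}-I-tK\|_*\le t^2/2$, the same difference is at least
$$
\langle(e^{tK}-I)A,M\rangle\ge\frac t2\langle K,MA^\top-AM^\top\rangle-\frac{9t^2}2 .
$$
Maximizing over $K$ gives $\|MA^\top-AM^\top\|\le Ce_k$. Right rotations bound the other term in the same way. Finally, $k+1\le C\log(2+\sqrt n\rho(A))$. ∎

*Proof of Theorem 2.* Take $Q^*=I$. We have $s(A_Q)\prec_ws^*$ and $s_d(A_Q)\ge1/\kappa$. Apply (7) and then (1). ∎

*Proof of Theorem 3.* Apply Theorem 1 to the $2^d$ anchors $A_D$, with $D$ a sign matrix, using failure probability $2^{-d}\delta$ for each. This changes only the constants. Put $\zeta=\tau(Q)+C\sqrt d\,\varepsilon_n$ with $C$ large enough. By (1) and (2),
$$
G_S(A_Q)\ge G_S(A_I)-\tau(Q)/2\ge N(s^*)-\zeta/2. \tag{11}
$$
Thus $N(s^*)-G(A_Q)\le\zeta$, and Theorem 2 proves (a).

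For (b), fix an optimal $M$, so that $P=QD_aMD_b$. By hypothesis $\zeta\le c\gamma^2/(\kappa^2L)$, with $c$ as small as needed.

*Step 1: the diagonal entries of $P$ are separated.* Put $z_k=P_{kk}/b_k$. For $w\in(0,1]^d$, (2), Lemma 3(1) and (7) give
$$
\sum_kw_kz_k=\langle D_aQ^\top D_w,M\rangle\le G_S(D_aQ^\top D_w)\le N(a\circ w^\downarrow)+\zeta/2 .
$$
Since $\sum_kb_kz_k=G_S(A_Q)$, subtracting (11) yields
$$
\sum_k(w_k-b_k)z_k\le N(a\circ w^\downarrow)-N(a\circ b)+\zeta. \tag{12}
$$

First let $w$ be $b$ with entries $k$ and $k+1$ swapped. Then $w^\downarrow=b$, and (12) gives $z_k-z_{k+1}\ge-2\zeta/\gamma$.

Next let $w$ be $b$ with entry $k$ halved. Then $a\circ w^\downarrow\le a\circ b$ entrywise. Its smallest entry is at least $1/(2\kappa)$, and the two sums differ by at least $b_k/(2\sqrt\kappa)$. With $\omega=(4\pi^2\kappa^{3/2}L)^{-1}$, (7) and (12) give $z_k\ge2\omega-2\sqrt\kappa\,\zeta\ge\omega$. Therefore
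$$
P_{kk}-P_{k+1,k+1}=(b_k-b_{k+1})z_k+b_{k+1}(z_k-z_{k+1})\ge\frac{\gamma\omega}2-\frac{2\zeta}\gamma\ge\frac{\gamma\omega}4. \tag{13}
$$

*Step 2: the gradient controls the error.* Let $g=\|P-P^\top\|$ and $P'=Q^\top PQ$. Let $e$ be the right side of (3) at $A_Q$, for the anchor given by the nearest sign matrix. We have
$$
D_b(A_Q^\top M)D_b=\Sigma_2P,\qquad D_a(MA_Q^\top)D_a=P'\Sigma_1 .
$$
So (3) gives $\|\Sigma_2P-P\Sigma_2\|\le e+g$ and $\|P'\Sigma_1-\Sigma_1P'\|\le e+g$. The off-diagonal parts of $P$ and $P'$ therefore have norm at most $(e+g)/\gamma$. From $PQ=QP'$ we get
$$
\sum_{j,k}(P_{jj}-P'_{kk})^2Q_{jk}^2\le4(e+g)^2/\gamma^2 .
$$
By (13), for each $k$ at most one $j$ has $|P_{jj}-P'_{kk}|<\gamma\omega/8$. Hence
$$
\sum_k\big(1-\max_jQ_{jk}^2\big)\le\frac{256(e+g)^2}{\gamma^4\omega^2}.
$$
Part (a) and (9) give $r^2\le1/2$. Thus $|Q_{kk}|\ge3/4$, and each maximum is attained at $j=k$. Since $r^2\le2\sum_k(1-Q_{kk}^2)$, we conclude that $r\le C(e+g)/(\gamma^2\omega)$.

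*Step 3: absorption.* Put $B_0=C\kappa^{3/2}L/\gamma^2$ with $C$ large enough, and $x=r\sqrt n/(B_0d)$. By Lemma 8, $\sqrt n\rho(A_Q)\le B_1x$ with $B_1=C(d\kappa/\gamma)^3$. Step 2 becomes
$$
x\le\frac{g\sqrt n+\sqrt{\log(1/\delta)}}d+\sqrt{\log(2+B_1x)}.
$$
The last term is at most $\sqrt{\log(2+B_1)}+\sqrt{\log(1+x)}\le\sqrt{\log(2+B_1)}+(1+x)/2$. Moving $x/2$ to the left proves the bound on $r$. The bound on the excess risk is (9). ∎

## D Application

### D.1 Empirical Procrustes minimizer

*Proof of Theorem 4.* We have $\tau(\hat Q)=0$. Also $\hat Q$ minimizes the cost of its optimal matching, so $\nabla\Phi_S(\hat Q)=0$. Apply Theorem 3, using $L\le\sqrt{2d\log n}$ and $\delta=e^{-d^2}$ for the first claim. ∎

*Proof of Theorem 5.* Let $D_a=D_b=\Lambda$ have $d/2$ entries equal to $1$, followed by $d/2$ entries equal to $39/40$. Since $n\ge d$, every $M_\sigma$ is almost surely invertible. For fixed $\sigma$, its polar factor $R_\sigma$ is uniform on $O(d)$ by invariance.

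Let $f(R)$ be the norm of the lower left $d/2\times d/2$ block of $R$. This function is $1$-Lipschitz, has the same law on both components of $O(d)$, and satisfies $\mathbb Ef^2=d/4$. For large $d$, Lemma 1(3) gives $\mathbb P(f(R_\sigma)<\sqrt d/4)\le2e^{-c_1d^2}$. If $n\log n\le c_1d^2/2$, a union bound shows that $f(R_\sigma)\ge\sqrt d/4$ for all $\sigma$, with probability at least $1-2e^{-c_1d^2/2}$.

The matrix $\hat Q^\top$ is the polar factor of $\Lambda M_\sigma\Lambda$ for some $\sigma$. We compare it with $R_\sigma$ by the argument of Li [1997]. Take singular value decompositions $M_\sigma=USV^\top$ and $\tilde M=\Lambda M_\sigma\Lambda=\tilde U\tilde S\tilde V^\top$, and put $W(B)=\tilde U^\top BU-\tilde V^\top BV$. The identities $\tilde M\Lambda^{-1}=\Lambda M_\sigma$ and $\tilde M^\top\Lambda^{-1}=\Lambda M_\sigma^\top$ give $\tilde SW(\Lambda^{-1})+W(\Lambda)S=0$. Hence
$$
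\tilde SW(I)+W(I)S=\tilde SW(I-\Lambda^{-1})+W(I-\Lambda)S .
$$
Each entry of $W(I)$ is thus a convex combination of the corresponding entries of $W(I-\Lambda^{-1})$ and $W(I-\Lambda)$. Consequently,
$$
\|R_\sigma-\hat Q^\top\|=\|W(I)\|\le2\|I-\Lambda^{-1}\|+2\|I-\Lambda\|\le\sqrt d/8 .
$$
So $f(\hat Q)=f(\hat Q^\top)\ge\sqrt d/8$, and (8) gives $\Phi(\hat Q)-\Phi^*\ge d/320^2$. ∎

### D.2 Alternating minimization

*Proof of Theorem 6.* Work on the event of Theorem 3, which is contained in $\mathcal E$. The gradient of $N$ at $s^*$ is a decreasing vector with entries in $[0,1]$. Convexity, summation by parts and (9) therefore give $N(s^*)-G(A_{Q_0})\le r(Q_0)^2/2$. By (2) and Theorem 2, $\tau(Q_0)\le r(Q_0)^2+C\sqrt d\,\varepsilon_n$. The algorithm never increases $\Phi_S$, so Theorem 3(b) applies to every iterate.

For antisymmetric $K$, replacing $Q_t$ by $e^KQ_t$ changes the cost of $\sigma_t$ by
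$$
-2\operatorname{tr}((e^K-I)P)\le\langle K,\nabla\Phi_S(Q_t)\rangle+9\|K\|^2,
$$
since $\|P\|_{\rm op}\le9$. Choosing $K=-\nabla\Phi_S(Q_t)/18$ shows that each iteration lowers $\Phi_S$ by at least $\|\nabla\Phi_S(Q_t)\|^2/36$. As $\tau(Q_0)\le1$, some $t<n$ has $\|\nabla\Phi_S(Q_t)\|^2\le36/n$. ∎

### D.3 Inner-product Gromov–Wasserstein alignment

*Proof of Theorem 7.* Expanding the square shows that $\hat\sigma$ maximizes $\|P_\sigma\|$, where $P_\sigma=D_aM_\sigma D_b$. Put $\hat P=P_{\hat\sigma}$. By Cauchy–Schwarz, $\hat\sigma$ also maximizes $\langle\hat P,P_\sigma\rangle$. It is therefore optimal for $A=D_a\hat PD_b/9$, and $\|A\|_{\rm op}\le1$ on $\mathcal E$. Multiply the two matrices in (3) on both sides by $D_a$ and $D_b$, respectively. This gives
$$
\|\hat P\hat P^\top\Sigma_1-\Sigma_1\hat P\hat P^\top\|+\|\Sigma_2\hat P^\top\hat P-\hat P^\top\hat P\Sigma_2\|=O_P(\sqrt{\log n/n}).
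$$
So $\hat P\hat P^\top$ and $\hat P^\top\hat P$ are diagonal up to this order.

Almost surely, $\max_\sigma\|M_\sigma\|_{\rm op}\le1+o(1)$. The empirical laws of $\xi$ and $\eta$ converge in $W_2$ to the same Gaussian, so some matching has $M_\sigma\to I$. Every limit point $M$ of $M_{\hat\sigma}$ thus satisfies $\|M\|_{\rm op}\le1$ and $\sum_{j,k}a_j^2b_k^2M_{jk}^2\ge\sum_ka_k^2b_k^2$. The row and column sums of $(M_{jk}^2)$ are at most one. Identity (10), applied to $M^\top$ with the squared entries of $a$ and $b$, then forces $M$ to be a sign matrix.

The diagonals of $\hat P\hat P^\top$ and $\hat P^\top\hat P$ therefore converge to the distinct decreasing numbers $(s_k^*)^2$. By Lemma 3(2), both singular vector matrices $U,V$ of $\hat P$ are within $O_P(\sqrt{\log n/n})$ of sign matrices. So is $\hat Q_{\rm GW}=VU^\top$. ∎

### D.4 Non-Gaussian marginals

In this subsection, constants may depend on $d$ and $\mu$. We replace Lemma 5 by a second-moment bound, derived from the classical Bochner identity.

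**Lemma 9.** *Let $v$ be smooth on $\mathcal X$ and tangent to its boundary, with $\operatorname{div}(pv)=0$. Let $f$ be smooth and convex on $(\mathbb R^d)^n$, with $\|\nabla_jf\|\le R$ for all $j$. For $Y\sim\mu^{\otimes n}$,*
$$
\mathbb E\Big(\sum_jv(Y_j)^\top\nabla_jf(Y)\Big)^2\le C_vR^2n .
$$

*Proof.* By Lemma 4, $pv_b=\sum_a\partial_a(pB_{ab})$ for a $C^2$ antisymmetric field $B$ vanishing on the boundary. Put $u_j=B(y_j)\nabla_jf$. By antisymmetry,
$$
\sum_jv(y_j)^\top\nabla_jf=\sum_jp(y_j)^{-1}\operatorname{div}_j\big(p(y_j)u_j\big).
$$
Two integrations by parts show that the second moment of this sum equals
$$
\mathbb E\operatorname{tr}\big((\nabla u)^2\big)-\sum_j\mathbb E\,u_j^\top\nabla^2\log p(Y_j)\,u_j .
$$
There are no boundary terms: on the face $y_j\in\partial\mathcal X$, both $u_j$ and its derivatives in the other blocks vanish. The last sum is $O(R^2n)$.

Write $\nabla u=\mathbf BH+F$, where $H=\nabla^2f\succeq0$ and $\mathbf B=\operatorname{diag}(B(y_j))$. The matrix $F$ is block diagonal, with blocks of norm $O(R)$. Since $H^{1/2}\mathbf BH^{1/2}$ is antisymmetric, $\operatorname{tr}((\mathbf BH)^2)\le0$. Thus
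$$
\operatorname{tr}\big((\nabla u)^2\big)\le C_vR\sum_j\Delta_jf+C_vR^2n .
$$
Finally, $\Delta_jf\ge0$, and the divergence theorem gives $\int\Delta_jf\,p\,dy_j\le\|p\|_\infty|\partial\mathcal X|R$. ∎

The gradient part of the next proof uses the linearization of matching problems from Caracciolo et al. [2014] and Ambrosio et al. [2019]. Lemma 9 controls the divergence-free part.

*Proof of Theorem 8.* The triangle inequality gives $W_2(\hat Q\mu,\nu)\to0$ in probability, so $r(\hat Q)\to0$ in probability. It suffices to work near each of the finitely many elements of $\mathcal Q^*$. After rotating the first sample, that element is $I$ and $\mu=\nu$. Put $\varphi(K)=\Phi_S(e^K)$ for antisymmetric $K$ with $\|K\|\le1$.

Let $h_K$ be the smooth mean-zero solution of the Neumann problem
$$
\operatorname{div}\big(p\,(Ky-\nabla h_K)\big)=0\ \text{ in }\mathcal X,\qquad Ky-\nabla h_K\ \text{ tangent to }\partial\mathcal X.
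$$
Extend it, linearly in $K$, to a smooth compactly supported function on $\mathbb R^d$. Put
$$
v_K(y)=Ky-\nabla h_K(y),\qquad q(K)=\int\|\nabla h_K\|^2d\mu=\int\nabla h_K(y)^\top Ky\,d\mu(y).
$$
If $q(K)=0$, then $e^{tK}$ preserves $\mu$ for all $t$, and finiteness of $\mathcal Q^*$ forces $K=0$. Hence $q(K)\ge c\|K\|^2$.

Fix $K$ and $t\in[0,1]$. Let $x_i=e^{tK}X_i$, and let $y_i$ be its partner in the almost surely unique optimal matching. The function $t\mapsto\varphi(tK)$ is Lipschitz, and for almost every $t$,
$$
\frac12\frac d{dt}\varphi(tK)=\frac1n\sum_i(Ky_i)^\top(x_i-y_i)
=\frac1n\sum_i\nabla h_K(y_i)^\top(x_i-y_i)+\frac1n\sum_iv_K(y_i)^\top(x_i-y_i).
$$

By Taylor's formula, the first sum on the right equals
$$
\frac1n\sum_i\big(h_K(e^{tK}X_i)-h_K(Y_i)\big)+O\big(\|K\|\varphi(tK)\big).
$$
This average has mean $tq(K)+O(\|K\|^3)$ and standard deviation $O(\|K\|/\sqrt n)$. Also $\varphi(tK)\le2\varphi(0)+C\|K\|^2$ and $\mathbb E\varphi(0)\le Cr_n$.

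In the second sum, $\frac1n\sum_jv_K(Y_j)^\top Y_j$ has mean zero by integration by parts, and standard deviation $O(\|K\|/\sqrt n)$. To bound $\frac1n\sum_iv_K(y_i)^\top x_i$, condition on $X$ and apply Lemma 9 to the smoothed maximum of $\sum_ix_i^\top Y_{\sigma(i)}$. Doing so for a basis of the fields $v_K$, and letting $\beta\to\infty$, bounds its $L^2$ norm by $C\|K\|/\sqrt n$.

Integrating over $t$ gives
$$
\varphi(K)-\varphi(0)\ge q(K)-C\|K\|^3-Z_K,\qquad Z_K\ge0,\quad\mathbb EZ_K\le C\|K\|r_n. \tag{14}
$$

It remains to make (14) uniform by localization. The cost of every fixed matching has uniformly bounded second derivatives in $K$, so $\varphi(K)-C\|K\|^2$ is concave. For $\rho$ below a small constant $\rho_0$, cover the shell $\rho\le\|K\|\le2\rho$ by a bounded number of cubes of diameter $\theta\rho$, where $\theta\le1/2$ is a small constant. By (14) and Markov's inequality, with probability at least $1-Cr_n/\rho$ every vertex satisfies $\varphi\ge\varphi(0)+c_1\rho^2$. Here $c_1$ does not depend on $\theta$. Concavity then gives
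$$
\varphi\ge\varphi(0)+(c_1-C\theta^2)\rho^2>\varphi(0)
$$
on the whole shell.

Take $\rho=2^kTr_n$ for $k\ge0$ and sum the failure probabilities. Except with probability $C/T$, no minimizer has $Tr_n\le\|K\|\le\rho_0$. Together with consistency, this proves $r(\hat Q)=O_P(r_n)$. ∎
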